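\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The statistical cost of suppressing cycles in rock-scissors-paper}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Agents who learn zero sum rock-scissors-paper by counting the moves of their last $m$ opponents fall into cycles when their update rate exceeds a threshold of order $m^{-2}$. We ask how far better use of the same memory can raise this threshold, for an infinite population and large $m$. We allow any weighted count, with weights of either sign, and require global convergence at every rate below the threshold. The best threshold has order $m^{-2}$ if the statistical efficiency of the count is held at a fixed level above $1/4$, and order $m^{-3/2}$ at any fixed level below $1/4$. For rates well between $m^{-2}$ and $m^{-1}$ we find the amplitude and period of the cycles to leading order. In the symmetric game, at rates well between $m^{-2}$ and $m^{-3/2}$, the factor of four also binds nonlinear rules, provided they respect the cyclic symmetry and have a bounded bias against remembered moves. At rates well between $m^{-3/2}$ and $m^{-1}$, local stability in that game can be restored at vanishing cost, but a cycle survives.
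\end{abstract}

\maketitle

\section{Introduction}

Kierkegaard remarked that life is understood backwards but must be lived forwards. A player who learns from experience has the same difficulty, because a large sample of opponents is necessarily an old one. Players who know the present state of a zero sum game, and move toward a best response, converge to equilibrium \cite{HS06}. Burridge \cite{Bur15} studied rock-scissors-paper players who instead respond to the frequencies in their last $m$ interactions, adjusting their strategies at rate $\epsilon$. His approximate stability analysis of the symmetric game places a Hopf bifurcation at $\epsilon m^2=32\pi/27$, and his simulations show limit cycles at larger rates. He also found that logistic regression, which allows for a trend, is less biased but noisier than the plain count. The choice of estimator was left open there, and the effect of stronger inference on stability was raised in the companion study \cite{BGM15}. It is known that anticipation can stabilize learning. Shamma and Arslan \cite{SA05} added a derivative term to fictitious play, and Fujimoto, Abe and Ariu \cite{FAA25,FAA26} showed that extrapolation restores convergence under delayed feedback and permits larger steps. The results of \cite{FAA25,FAA26} assume exact payoff gradients, so extrapolation has no statistical cost in them.

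In this paper we determine that cost for Burridge's agents. We let them attach arbitrary real weights to their $m$ memories. The exponent $2$ in the critical update rate can then be improved to $3/2$, and no further at any fixed efficiency. The improvement appears abruptly when the variance of the estimate is allowed to exceed four times that of the plain count. Both sides of this statement concern the nonlinear dynamics and hold for all payoffs: on one side we construct a periodic solution, and on the other we prove convergence from every initial state. In the symmetric game we also prove an inequality for arbitrary cyclically symmetric decision rules, valid for $\epsilon\ll m^{-3/2}$, which contains both the factor of four and the constant $32\pi/27$. Finally we give an example showing that, at faster rates, linear stability analysis alone cannot detect the cost.

Several ingredients are borrowed. The fourfold variance of a straight line fit at the end of its window is familiar in regression \cite{FG96}; our contribution is to show that it marks the boundary between two scaling laws of the game. We measure amplitude by the usual Lyapunov function of best response dynamics \cite{HS06}. The idea of accounting for its growth at switches of best response appears in work on gradient descent and fictitious play \cite{BP19,LPSW25}. Our last example adapts the lead compensation of classical control \cite{Bod45}.

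\section{Model Definition}

We label rock, scissors and paper $1,2,3$, with indices read modulo three, and use the payoff matrix
\begin{equation}
M=\begin{pmatrix}0&\alpha&-\gamma\\-\alpha&0&\beta\\ \gamma&-\beta&0\end{pmatrix},\qquad \alpha,\beta,\gamma>0,\quad \alpha+\beta+\gamma=1 .
\end{equation}
The normalization does not affect the dynamics. The Nash equilibrium is $q=(\beta,\gamma,\alpha)$, and $Mq=0$. We write $x$ for the mean strategy of the population and $y=x-q$ for its displacement, which lies in the plane $\mathcal T$ of vectors with zero sum. On this plane
\begin{equation}\label{diff}
(My)_i-(My)_{i+1}=-y_{i+2}.
\end{equation}
The best response $b(y)$ is therefore the unit vector $e_i$ in the sector $y_{i+1}>0>y_{i+2}$. Ties are broken by a uniformly random order of priority. The payoff to a best response,
\begin{equation}
V(y):=\max_i (My)_i ,
\end{equation}
lies between two positive multiples of $|y|$.

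An agent recalls the moves $a_1,\dots,a_m$ of its last $m$ opponents, most recent first. Given real weights with $\sum_k w_k=1$, it estimates the displacement by
\begin{equation}
\hat y:=\sum_{k=1}^m w_k e_{a_k}-q ,
\end{equation}
and moves its strategy toward $b(\hat y)$ at rate $\epsilon$. The plain count of \cite{Bur15} has $w_k=1/m$. We define the \emph{efficiency} and the \emph{lag} of the weights by
\begin{equation}
\eta(w):=\frac{1}{m\sum_k w_k^2}\le1,\qquad \bar\tau:=\sum_k k w_k .
\end{equation}
Against a stationary population $\hat y$ is unbiased, with the variance of a plain count of $\eta(w) m$ observations.

Interactions occur at unit rate, so the ages $\tau_1<\dots<\tau_m$ of the memories are the first points of a unit Poisson process. Let $F(p_1,\dots,p_m)$ be the mean of $b(\hat y)$ when the $a_k$ are independent with laws $p_k$. Our model of an infinite population is
\begin{equation}\label{delay}
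\dot x=\epsilon(u-x),\qquad u(t):=\EE\,F\big(x(t-\tau_1),\dots,x(t-\tau_m)\big).
\end{equation}
For the plain count this is the delay equation of \cite{Bur15} before its trinomial approximation, except that a tied agent chooses at random instead of skipping the update. An initial history is any function from $(-\infty,0]$ to the simplex whose coordinates are $\epsilon$-Lipschitz, as those of solutions are.

A solution is \emph{complete} if it stays in the simplex and satisfies (\ref{delay}) for all $t\in\mathbb R$. Fixed points, which exist by Brouwer's theorem, and periodic solutions are examples. By the Arzel\`a--Ascoli theorem, late time shifts of any solution accumulate only on complete solutions. We define the \emph{amplitude} $\hat v$ as the supremum of $V(y(t))$ over all complete solutions and all times. We say that the population \emph{settles} if there is just one complete solution. This is then a fixed point which attracts every solution. Finally
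\begin{align}
\epsilon_c(w)&:=\sup\{\epsilon_0\le1:\text{the population settles for all }0<\epsilon<\epsilon_0\},\\
\epsilon^*(m,\eta)&:=\sup\{\epsilon_c(w):\eta(w)\ge\eta\}.
\end{align}

\section{Results}

\subsection{The best critical rate}

We write $f\asymp g$ when $f/g$ lies between two positive constants.

\begin{theorem}\label{main}
Fix the payoffs and the efficiency level $\eta$. As $m\to\infty$,
\begin{equation}
\epsilon^*(m,\eta)\asymp\begin{cases}m^{-2}&\text{if } \tfrac14<\eta\le1,\\[2pt] m^{-3/2}&\text{if }0<\eta<\tfrac14.\end{cases}
\end{equation}
\end{theorem}

The number $1/4$ enters through the lag. Applying the Cauchy--Schwarz inequality to $\sum_k(w_k-\frac1m)(k-\frac{m+1}2)$ gives
\begin{equation}\label{CS}
\frac1{\eta(w)}\ge 1+\frac{12}{m^2-1}\Big(\bar\tau-\frac{m+1}{2}\Big)^2 ,
\end{equation}
with equality when $w_k$ is an affine function of $k$. The least lag available at efficiency $\eta$ is thus attained by affine weights which decrease with age, and satisfies
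\begin{equation}\label{mu}
\frac{\bar\tau}{m}\to\mu(\eta):=\frac12-\sqrt{\frac{1-\eta}{12\eta}} .
\end{equation}
This changes sign at $\eta=1/4$. We will show that these affine weights attain the order $m^{-3/2}$ when $\eta<1/4$.

\subsection{Size of the cycles}

Well beyond the scale $m^{-2}$, the weights affect the leading behaviour only through their lag.

\begin{theorem}\label{amp}
Fix the payoffs, and let $m\to\infty$ with $\eta(w)$ bounded away from zero, $\epsilon m^2\to\infty$ and $\epsilon m\to0$. Then
\begin{equation}
\hat v=v_*+o(\sqrt{\epsilon m}),\qquad v_*:=\sqrt{\alpha\beta\gamma\,\epsilon\max(\bar\tau,0)} .
\end{equation}
If $\bar\tau/m$ is bounded below by a positive constant, there is a periodic solution along which $V\sim v_*$, with period
\begin{equation}\label{period}
T\sim\sqrt{\frac{\bar\tau}{\alpha\beta\gamma\,\epsilon}} .
\end{equation}
In that case, for any fixed $c>0$, every solution with $V(y(0))\ge cv_*$ has $V=(1+o(1))v_*$ at all sufficiently late times.
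\end{theorem}

For $\eta>1/4$ the least amplitude is therefore asymptotic to $\sqrt{2\mu(\eta)}$ times that of the plain count. Giving up half the effective sample removes only $35\%$ of the amplitude. For comparison, the simulation in \cite{Bur15} with payoffs in the ratio $2:1:1$, $m=100$ and $\epsilon=10^{-3}$ has period close to $1375$. Equation (\ref{period}) gives $1271$, although $\epsilon m^2$ is only $10$.

\subsection{Agents with arbitrary rules}

In the symmetric game $\alpha=\beta=\gamma$ we can go beyond weighted counts. Represent move $j$ by $\xi=e^{-2\pi ij/3}$, so that the payoff of $\zeta$ against $\xi$ is a positive multiple of $\im(\zeta\bar\xi)$. A \emph{rule} selects a move $\zeta$, possibly at random, from the remembered moves $\xi_1,\dots,\xi_m$ and their ages, and replaces $b(\hat y)$ in (\ref{delay}). We require only that relabelling the remembered moves cyclically relabels the choice in the same way. Logistic regression on the interaction times, applied alike to the three moves, is included. With the $\xi_k$ independent and uniform, define real numbers $d$ and $\chi$ by
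\begin{equation}\label{G}
G:=\EE\Big[\zeta\sum_k\bar\xi_k\Big]=-d+iA\sqrt m\,\chi,\qquad A:=\frac34\sqrt{\frac3\pi}.
\end{equation}

The \emph{sensitivity} $\chi$ is proportional to the payoff which the rule earns from a stationary population slightly out of equilibrium. We will see that the affine weights of (\ref{mu}) have $\chi^2\to\eta$, so $\chi^2$ plays the part of efficiency. The \emph{bias} is $d=\frac32\EE(m/3-N)$, where $N$ is the number of times the chosen move occurs in the memory. It measures a tendency to avoid what has been seen. For weighted counts of efficiency bounded below, Lemma \ref{single} shows that $d$ is nonnegative and bounded.

\begin{theorem}\label{rules}
In the symmetric game let $m\to\infty$ with $\epsilon m^{3/2}\to0$. If a rule has $\chi\ge0$, and the linearization at $q$ has no exponentially growing mode, then
\begin{equation}\label{univ}
\epsilon m^2\left[\chi^2-\chi\sqrt{\frac{\max(1-\chi^2,0)}{3}}-o(1)\right]\le\frac{32\pi}{27}\,(1+d).
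\end{equation}
In particular, if $\epsilon m^2\to\infty$ and $d=o(\epsilon m^2)$, then $\chi^2\le\frac14+o(1)$.
\end{theorem}

The restriction on $\epsilon m^{3/2}$ is needed.

\begin{theorem}\label{hidden}
In the symmetric game let $m\to\infty$ with $\epsilon m^{3/2}\to\infty$ and $\epsilon m\to0$. There are weights, depending on $\epsilon$ and with $\eta(w)\to1$, for which $q$ is linearly asymptotically stable when $m$ is large. It coexists with the periodic solution of Theorem \ref{amp}.
\end{theorem}

Thus, as $\epsilon$ passes through the ranges $\epsilon\ll m^{-2}$, $m^{-2}\ll\epsilon\ll m^{-3/2}$ and $m^{-3/2}\ll\epsilon\ll m^{-1}$, the greatest efficiency of a weighted count compatible with local stability of the symmetric game tends to $1$, then $1/4$, then $1$ again.

\section{Theory}

Except in Section \ref{secRules} we assume $\eta(w)\ge\eta_0>0$, so that
\begin{equation}\label{wb}
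\sum_k w_k^2\le\frac1{\eta_0m},\qquad \sum_k|w_k|\le\eta_0^{-1/2}.
\end{equation}
Positive constants $c,C$ may depend on $\eta_0$ and the payoffs. Asymptotic statements are proved along every sequence satisfying their hypotheses, and are therefore uniform. We use the antisymmetric form $[g,h]:=h^{\mathsf T}Mg$ on $\mathcal T$, and write $\hat y^{k\to j}$ for the estimate obtained when $a_k$ is replaced by $j$.

\subsection{Response of a single agent}

Suppose the $a_k$ are independent, with laws satisfying $p_k(i)\ge q_i/2$. For a function $f$ of the sample, $\EE f$ is affine in each $p_k$. Its derivative in $p_k$ along $h\in\mathcal T$ is $\EE[f\,h_{a_k}/p_k(a_k)]$. The factors $h_{a_k}/p_k(a_k)$ are independent, centred and bounded by $C|h|$, so Bessel's inequality gives
\begin{equation}\label{bessel}
\sum_k|\partial_k\EE f|^2+\sum_{j<k}|\partial_j\partial_k\EE f|^2\le C\,\EE|f|^2 .
\end{equation}
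In particular the linear maps $J_k:=\partial_kF$ of $\mathcal T$ satisfy
\begin{equation}\label{Jb}
\sum_k\|J_k\|\le C\sqrt m,\qquad \sum_{j,k}\|\partial_j\partial_kF\|\le Cm .
\end{equation}
Since a few weights may carry much of the variance, $\hat y$ need not be approximately normal. The following lemma provides what we need in place of normality.

\begin{lemma}\label{single}
Let $Y=\sqrt m\,\hat y$.

(a) For $r\ge0$, $\PP(|Y_i|\le r)\le C(r+m^{-1/2})$ and $\PP(|Y|\le r)\le C(r^2+m^{-1})$.

(b) $-C\le\sum_k\tr J_k\le0$.

(c) Suppose every $p_k$ equals $x$, where $|x-q|\le Rm^{-1/2}$, and $m$ is large. There is a traceless map $B=B(x)$ of $\mathcal T$ such that, with constants depending also on $R$,
\begin{equation}\label{B}
\sum_k\|J_k-\sqrt m\,w_kB\|\le Cm^{2/5},\qquad \|B\|\le C,\qquad [h,Bh]\ge c|h|^2 .
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $I=\{k:|w_k|\le2/(\eta_0m)\}$. By (\ref{wb}), $\sum_{k\notin I}|w_k|\le\frac12$. Hence $\sum_Iw_k\ge\frac12$ and $m\sum_Iw_k^2\ge\frac14$. The terms in $I$ alone then bound the modulus of the characteristic function of $Y$ by $e^{-c|\theta|^2}$ for $\theta\in\mathcal T$, $|\theta|\le c\sqrt m$. Esseen's inequality \cite{Ess66} states that a random vector in $\mathbb R^n$ with characteristic function $\varphi$ lies in a given ball of radius $r$ with probability at most $C_nr^n\int_{|\theta|\le1/r}|\varphi|$. We apply it with $n=1,2$ and radius $r+Cm^{-1/2}$.

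(b) The map $J_k$ is the restriction to $\mathcal T$ of the stochastic matrix with columns $\EE\, b(\hat y^{k\to j})$, so
\[
\tr J_k=\EE\,\#\{j:b(\hat y^{k\to j})=e_j\}-1 .
\]
Fix the order of priority and the other memories. By (\ref{diff}) the preference between $i$ and $i+1$ is the same under $\hat y^{k\to i}$ and $\hat y^{k\to i+1}$. These three preferences form a tournament, and $b(\hat y^{k\to j})=e_j$ exactly when $j$ wins both its comparisons. Therefore $-\tr J_k$ is the probability that the tournament is cyclic. In that event the three numbers $\hat y_j-w_k1_{\{a_k=j\}}$ are all nonnegative or all nonpositive. They sum to $-w_k$, so $|\hat y|\le C|w_k|$. Part (a) gives $0\le-\tr J_k\le C(mw_k^2+1/m)$, and we sum over $k$.

(c) Let $U$ be an independent standard normal vector in $\mathcal T$, let $r=m^{-1/5}$, and put $b_r(y)=\EE\,b(y+rU)$. The function $b$ is unchanged unless a coordinate changes sign, so (a) gives $\EE|b(Y)-b_r(Y)|^2\le Cr$. By (\ref{bessel}), replacing $b$ with $b_r$ changes the $J_k$ by at most $C\sqrt{mr}$ in total. The second derivatives of $b_r$ are $O(r^{-2})$, so for $h\in\mathcal T$
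\[
\sum_jh_j\,\EE\,b_r\big(Y+\sqrt m\,w_k(e_j-e_{a_k})\big)=\sqrt m\,w_kBh+O(mw_k^2r^{-2}|h|),
\]
where $B:=\EE\,Db_r(Y)$. Both errors sum to $O(m^{2/5})$.

Since $b$ jumps from $e_i$ to $e_{i+1}$ across a ray in the line $y_{i+2}=0$,
\[
Bh=\sum_ic_i\,h_{i+2}\,(e_{i+1}-e_i),
\]
where $c_i$ is a fixed multiple of the integral of the density of $Y+rU$ along that ray. Thus $\tr B=0$, and $[h,Bh]=\sum_ic_ih_{i+2}^2$ by (\ref{diff}). Part (a) bounds the density of each coordinate of $Y+rU$ at zero, so $c_i\le C$.

For the lower bound write $Y=Y'+Y''$, where $Y'$ is the centred contribution of $I$. Its covariance is bounded above and below. The Berry--Esseen theorem for convex sets \cite{Ben05} bounds the error in the normal approximation to $Y'$ by $C$ times the sum of the third absolute moments of its terms, which is $O(m^{-1/2})=o(r^2)$. As $Y''$ is independent of $Y'$ and $\EE|Y''|^2\le C$, we obtain $\PP(|Y-y|\le r)\ge cr^2$ for $|y|\le1$. The density of $Y+rU$ is therefore at least $c$ on the unit disc, and $c_i\ge c$.
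\end{proof}

\subsection{Balance equation}

We now follow a solution of (\ref{delay}), and put
\begin{equation}
\sigma:=m^{-1/2}+\epsilon m,\qquad \cE(t):=\EE\,V(\hat y(t)).
\end{equation}
By (\ref{wb}) and the Lipschitz bound on $x$, we have $\EE|\hat y(t)-y(t)|\le C\sigma$. It follows that
\begin{equation}\label{near}
\cE=V(y)+O(\sigma),\qquad u^{\mathsf T}My=V(y)+O(\sigma).
\end{equation}
At a fixed point the term $\epsilon m$ is absent and $u^{\mathsf T}My=x^{\mathsf T}Mx=0$. Every fixed point therefore has $|y|\le Cm^{-1/2}$.

\begin{lemma}\label{balance}
If $m\to\infty$, $\epsilon m\to0$, $t\ge2m$ and $y(t)\to0$, then
\begin{equation}\label{bal}
\frac{\dot\cE(t)}{\epsilon}=-V(y(t))+\sum_kw_k\,u(t)^{\mathsf T}Mu(t-k)+O(\sigma).
\end{equation}
\end{lemma}

\begin{proof}
The event $\tau_m>2m$ has probability at most $e^{-cm}$ and contributes $O(\epsilon e^{-cm})$ to the derivatives below. Outside it, all the laws involved are close to $q$. Applying (\ref{bessel}) conditionally on the ages, at any time within $2m$ of $t$, gives
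\begin{equation}\label{lip}
|\dot u_i|\le C\epsilon\big(\sqrt{m u_i}+e^{-cm}\big).
\end{equation}
Differentiating one factor of the product law at a time,
\[
\dot\cE=\EE\sum_{k,j}\dot x_j(t-\tau_k)\,V(\hat y^{k\to j}).
\]
The difference $V(\hat y^{k\to j})-b(\hat y)^{\mathsf T}M\hat y^{k\to j}$ is $O(|w_k|)$, and vanishes unless $\min_i|\hat y_i|\le|w_k|$. By Lemma \ref{single}(a) its total contribution is at most $C\epsilon\sum_k|w_k|(\sqrt m|w_k|+m^{-1/2})=O(\epsilon m^{-1/2})$. Since $\sum_j\dot x_j=0$, we are left with
\[
\frac{\dot\cE}{\epsilon}=\EE\Big[b(\hat y)^{\mathsf T}M\sum_kw_k\big(u(t-\tau_k)-x(t-\tau_k)\big)\Big]+O(\sigma).
\]
Here $Mx(t-\tau_k)=My(t)+O(\epsilon m)$, which with (\ref{near}) produces the term $-V$. By (\ref{lip}) and $\EE|\tau_k-k|\le\sqrt m$, replacing $u(t-\tau_k)$ by $u(t-k)$ costs $O(\epsilon m)$. This gives (\ref{bal}).
\end{proof}

\subsection{Amplitude and period}

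We integrate the balance equation over one revolution, between visits to the ray $\Sigma:=\{r(e_2-e_3):r>0\}$. This ray lies inside the sector where rock is best.

\begin{lemma}\label{lap}
Let $m\to\infty$ and $\epsilon m\to0$.

(a) $\hat v\to0$.

(b) Suppose $v:=V(y(t_0))$ satisfies $v\to0$ and $v/\sigma\to\infty$. Along subsequences, $y(t_0+vs/\epsilon)/v$ converges locally uniformly in $s\ge0$ to a motion around the triangle $V=1$, with velocity $e_i-q$ on the side where $i$ is best and with period $1/(\alpha\beta\gamma)$. For complete solutions this holds for $s\in\mathbb R$. The corresponding crossings of $\Sigma$ are transversal.

(c) If moreover $t_0\ge2m$ and $y(t_0)\in\Sigma$, and $t_1$ is the time of the next crossing, then
\begin{equation}\label{step}
\cE(t_1)-\cE(t_0)=\epsilon\bar\tau-\frac{v^2}{\alpha\beta\gamma}+o(\epsilon m+v^2).
\end{equation}
\end{lemma}

\begin{proof}
(a) Take any sequence of complete solutions and measure time in units of $1/\epsilon$. Along a subsequence $y$ converges locally uniformly and $u$ converges weakly. The limit obeys $\dot y=u-q-y$, and by (\ref{near}) $u$ is almost always supported on best responses to $y$. Wherever $y$ and $V(y)$ are differentiable, every maximal coordinate of $My$ has the same derivative as $V(y)$. Hence $\dot V=u^{\mathsf T}M\dot y=-V$. Since $V$ is bounded on the whole line, it is zero.

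(b) In the same way a limit $X(s)$ obeys $\dot X=u-q$, with $u$ supported on best responses to $X$. Now $\dot V=0$, so $V(X)=1$. Inside side $i$ the velocity is $e_i-q$. Near the vertex shared by sides $i+1$ and $i$ we have $u_{i+2}=0$ and so $\dot X_{i+2}=-q_{i+2}$. The motion therefore passes from side $i+1$ to side $i$ without pausing. Along side $i$ the coordinate $X_{i+1}$ falls from $1/q_{i+2}$ to zero at speed $q_{i+1}$. This takes time $q_i/(\alpha\beta\gamma)$, and the three times sum to the stated period. Near $\Sigma$, equation (\ref{near}) gives $u=e_1+o(1)$, so $\dot y_1>0$.

(c) By (b), $t_1-t_0\sim v/(\epsilon\alpha\beta\gamma)$. The first and last terms of (\ref{bal}) thus contribute $-v^2/(\alpha\beta\gamma)+o(v^2)$. For the middle term, antisymmetry of $M$ gives
\begin{equation}\label{area}
u(t)^{\mathsf T}Mu(t-k)=-\int_0^ku(t)^{\mathsf T}M\dot u(t-s)\,ds .
\end{equation}
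Cut the revolution into three intervals at fixed interior points of the sides. Let $[t',t'']$ be the interval leading from side $i+1$ to side $i$. On $[t'-m,t'']$ the point $y$ is at distance at least $cv$ from sector $i+2$. Given ages with $\tau_m\le2m$, the mean of $\hat y$ is $y+o(v)$. Hoeffding's inequality and (\ref{wb}) then give $u_{i+2}\le Ce^{-cmv^2}$. By (\ref{lip}), over this interval
\[
\int|\dot u|\le C\sqrt m\,v,\qquad\int|\dot u_{i+2}|\le C\sqrt m\,v\,e^{-cmv^2}=o(1),
\]
because $mv^2\to\infty$.

Write $\dot u=\dot u_i(e_i-e_{i+1})+\dot u_{i+2}(e_{i+2}-e_{i+1})$, and note from (\ref{diff}) that $u^{\mathsf T}M(e_i-e_{i+1})=u_{i+2}-q_{i+2}$. Uniformly in $0\le s\le m$ we find
\[
-\int_{t'}^{t''}u(t)^{\mathsf T}M\dot u(t-s)\,dt=q_{i+2}\big(u_i(t''-s)-u_i(t'-s)\big)+o(1)=q_{i+2}+o(1),
\]
where the last step uses (\ref{near}). The three intervals contribute $1+o(1)$ in all. The integral of (\ref{area}) over the revolution is therefore $k+o(m)$. Multiplying by $\epsilon w_k$ and summing proves (\ref{step}).
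\end{proof}

We can now bound the amplitude. Suppose that $\epsilon m\to0$ and $\hat v/\sigma\to\infty$. By Lemma \ref{lap}(a,b), the supremum of $\cE$ over all visits of complete solutions to $\Sigma$ is asymptotic to $\hat v$. Choose a visit $t_1$ within $\hat v^3$ of this supremum, and let $t_0$ be the preceding one. The left side of (\ref{step}) is at least $-\hat v^3$. We have shown that
\begin{equation}\label{alt}
\hat v/\sigma\to\infty\quad\Longrightarrow\quad(1+o(1))\,\hat v^2\le\alpha\beta\gamma\,\epsilon\bar\tau+o(\epsilon m).
\end{equation}

\begin{proof}[Proof of Theorem \ref{amp}]
Here $\sigma=o(\sqrt{\epsilon m})$, so (\ref{alt}), applied along subsequences, gives $\hat v\le v_*+o(\sqrt{\epsilon m})$. It remains to treat $\bar\tau\ge cm$, when $v_*\asymp\sqrt{\epsilon m}$.

Consider a solution with $V\asymp v_*$. A revolution lasts much longer than $2m$ and changes $V$ by $o(v_*)$. After the first revolution, (\ref{near}) and (\ref{step}) show that the values of $\cE$ at successive crossings obey
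\begin{equation}\label{rec}
\cE_{n+1}-\cE_n=\frac{v_*^2-\cE_n^2}{\alpha\beta\gamma}+o(v_*^2).
\end{equation}
Each step has size $o(v_*)$. For fixed $\theta>0$, a step from $|\cE_n/v_*-1|\ge\theta/2$ moves toward $v_*$ by at least a constant times $v_*^2$. So for large $m$ the crossings enter the band $|V/v_*-1|\le\theta$ within $O(1/v_*)$ revolutions and stay there. Every solution eventually has $V\le2v_*$, so one which starts with $V\ge cv_*$ has $V\asymp v_*$ at some time. This proves the last assertion of the theorem.

For the periodic solution we use Horn's theorem \cite{Hor70}. Let $S_0\subset S_1\subset S_2$ be convex sets in a Banach space, with $S_0,S_2$ compact and $S_1$ open in $S_2$. If $\Pi$ is continuous on $S_2$, with $\Pi^j(S_1)\subset S_2$ for $1\le j<n$ and $\Pi^j(S_1)\subset S_0$ for $n\le j<2n$, then $\Pi$ has a fixed point in $S_0$.

Our initial histories form a compact convex set in the norm $\sup_{t\le0}e^{t/2}|x(t)|$, and the right side of (\ref{delay}) is Lipschitz in this norm. For small $\theta$, let $S_0,S_1,S_2$ consist of the histories with $y(0)\in\Sigma$ and with $|V(y(0))/v_*-1|$ at most $\theta$, less than $2\theta$ and at most $3\theta$ respectively. These sets are convex because $V$ is linear on $\Sigma$. Let $\Pi$ send a history to the history at the next crossing. It is continuous by transversality, and (\ref{rec}) gives the required inclusions. A fixed point of $\Pi$ is a periodic solution making one revolution. Letting $\theta\to0$ slowly, it has $V\sim v_*$, and its period is (\ref{period}) by Lemma \ref{lap}(b).
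\end{proof}

\subsection{Global stability}

We next prove the lower bounds on $\epsilon^*$ in Theorem \ref{main}. Put $K:=\epsilon m^{3/2}$. We show that, for large $m$, the population settles in each of two cases:
\begin{enumerate}
\item[(i)] $\epsilon m^2$ is below a small constant;
\item[(ii)] $\bar\tau\le-c_0m$ for a fixed $c_0>0$, and $K$ is below a small constant.
\end{enumerate}
Case (i) applies to the plain count. By (\ref{mu}), case (ii) applies to affine weights of any fixed efficiency below $1/4$.

The conclusion of (\ref{alt}) is incompatible with its hypothesis if $\epsilon\le m^{-2}$, and also if $\bar\tau\le-c_0m$. Moreover $\sigma\le2m^{-1/2}$ when $K\le1$. In both cases, then, all complete solutions lie in a disc $|y|\le Rm^{-1/2}$, with $R$ independent of $\epsilon$, of large $m$ and of the small constants still to be chosen.

Let $x^\circ$ be a fixed point, and put $h=x-x^\circ$ and $f(x)=F(x,\dots,x)-x$. On the disc, Lemma \ref{single} gives
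\[
Df=\sqrt m\,B(x)+O(m^{2/5}),\qquad -C\le\tr Df\le-2 .
\]
We define
\begin{equation}
H(x):=\int_0^1[h,f(x^\circ+\theta h)]\,d\theta .
\end{equation}
Integrating $Df$ along the segment from $x^\circ$ and using (\ref{B}),
\begin{equation}\label{sizes}
H\asymp[h,f]\asymp\sqrt m\,|h|^2,\qquad|f|\asymp\sqrt m\,|h| .
\end{equation}
Every linear map $L$ of a plane satisfies $[h,Lg]=[g,Lh]+(\tr L)[h,g]$. We differentiate $H$, apply this with $L=Df$, and recognize the derivative of $\theta f(x^\circ+\theta h)$ with respect to $\theta$. The result is
\begin{equation}\label{DH}
DH(x)\,g=[g,f(x)]-\Gamma\,[h,g],\qquad \Gamma:=-\int_0^1\theta\,\tr Df(x^\circ+\theta h)\,d\theta\in[1,C].
\end{equation}

Take a complete solution and let $\rho=\sup_t|h(t)|\le Cm^{-1/2}$. From (\ref{Jb}) we get $|\dot x|\le C\epsilon\sqrt m\,\rho$, and after differentiating (\ref{delay}), $|\ddot x|\le C\epsilon^2m\rho$. Write $\dot x=\epsilon(f+\delta u)$, where $\delta u=u-F(x,\dots,x)$. Expanding $F$ about $(x(t),\dots,x(t))$ with (\ref{Jb}), and $x(t-\tau_k)$ about $t$, gives
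\[
\delta u=-\sum_kkJ_k\dot x+O(K^2\sqrt m\,\rho).
\]
In particular $\delta u=O(K\sqrt m\,\rho)$. Substituting for $\dot x$ and using (\ref{B}),
\[
\delta u=-K\frac{\bar\tau}{m}Bf+O\big((K+m^{-1/10})K\sqrt m\,\rho\big).
\]
Equation (\ref{DH}) now yields
\begin{equation}\label{Hdot}
\frac{\dot H}{\epsilon}=-\Gamma\,[h,f]+K\frac{\bar\tau}{m}[f,Bf]+O\big((K+m^{-1/10})Km\rho^2\big).
\end{equation}

Suppose $\rho>0$. Whenever $H\ge\frac12\sup_tH$ we have $|h|\ge c\rho$, so the first term of (\ref{Hdot}) is at most $-c\sqrt m\,\rho^2$. In case (i) it dominates the others, which are $O(\epsilon m^2\sqrt m\,\rho^2)$. In case (ii) the second term is at most $-cKm\rho^2$ and dominates the remainder. In either case $\dot H$ is below a negative constant at all such times. Then $H$ grows without bound backward in time, which is impossible. Hence $\rho=0$ and the population settles.

\subsection{Limits on the critical rate}

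We turn to the upper bounds in Theorem \ref{main}. Let $\eta>1/4$, and suppose $\epsilon_c(w)m^2\to\infty$ along a sequence with $\eta(w)\ge\eta$. Choose $\epsilon<\epsilon_c(w)$ with $\epsilon m^2\to\infty$ and $\epsilon m\to0$. By (\ref{CS}) we have $\bar\tau\ge cm$, so Theorem \ref{amp} supplies a periodic solution. This is a contradiction, and so $\epsilon^*=O(m^{-2})$.

Now let $\eta>0$ be arbitrary, and suppose $\epsilon_c(w)m^{3/2}\to\infty$. Since $\EE e^{-\lambda\tau_k}=(1+\lambda)^{-k}$, the characteristic equation at a fixed point is
\begin{equation}\label{char}
\det\Big(\lambda+\epsilon-\epsilon\sum_kJ_k(1+\lambda)^{-k}\Big)=0 .
\end{equation}
A root with $\re\lambda>0$ prevents settling. Indeed $x$ and the joint law of $(a_1,\dots,a_m)$ obey a finite system of polynomial differential equations with the same complete solutions. The root is an eigenvalue at an interior equilibrium of this system, whose unstable manifold contains further complete solutions.

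The step functions $\phi_m(t)=mw_{\lceil mt\rceil}$ are bounded in $L^2[0,1]$. Pass to a subsequence on which they converge weakly to $\phi$, and on which the maps $B$ at the fixed point converge. The limit $B$ is traceless, and has no real eigenvector by (\ref{B}). Its eigenvalues are thus $\pm i\kappa$ with $\kappa>0$. Put
\[
W(s):=\int_0^1\phi(t)e^{-st}\,dt,\qquad W(0)=1 .
\]
Fix $K>0$ and take $\epsilon=Km^{-3/2}$, $\lambda=s/m$. Multiplied by $m$, the matrix in (\ref{char}) converges locally uniformly to $s-KW(s)B$. By Hurwitz's theorem, $s\ne\pm iK\kappa W(s)$ when $\re s>0$.

As $K$ is arbitrary, $W(s)/s$ takes no nonzero imaginary value in the right half plane. Being an open map, it omits zero too. It is positive for small real $s$, so its real part is positive throughout. Harnack's inequality in the half plane gives $W(s)/s\ge W(1)/s>0$ for real $s\ge1$. But $W(s)\to0$ as $s\to\infty$. This contradiction shows that $\epsilon^*=O(m^{-3/2})$, and completes the proof of Theorem \ref{main}.

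\subsection{Arbitrary rules in the symmetric case}\label{secRules}

We now prove Theorem \ref{rules}. A population with $\EE\xi=z$ plays $\xi$ with probability $(1+z\bar\xi+\bar z\xi)/3$. For uniform moves let $g_k:=\EE[\zeta\bar\xi_k\,|\,\tau_1,\dots,\tau_m]$. Cyclic symmetry makes the conditional means of $\zeta$ and $\zeta\xi_k$ vanish. The linearized equation is therefore $\dot z=\epsilon(\EE\sum_kg_kz(t-\tau_k)-z)$, with characteristic equation
\begin{equation}\label{charS}
\lambda+\epsilon=\epsilon\,\EE\sum_kg_ke^{-\lambda\tau_k}.
\end{equation}
For constant $z$ the payoff is proportional to $\im G\,|z|^2$ to leading order, which explains the interpretation of $\chi$. For weighted counts $2\re G=\sum_k\tr J_k$. Bessel's inequality gives $\sum_k|g_k|^2\le1$, so
\[
G_1:=\EE\sum_k\tau_kg_k=\EE\sum_kkg_k+O(m)=O(m^{3/2}).
\]
We write $\im G_1=Am^{3/2}\nu$, and note that $\chi$ and $\nu$ are bounded.

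We first limit the possible pairs $(\chi,\nu)$. For fixed $\theta$ let $\phi(t)=\cos\theta+\sqrt{12}\,(t-\frac12)\sin\theta$, which has unit norm in $L^2[0,1]$. The sum $Z_m=m^{-1/2}\sum_k\phi(k/m)\xi_k$ has bounded variance and tends in law to a circular complex normal variable $Z$ with $\EE|Z|^2=1$. No rule earns more against $Z_m$ than the best response to it, so
\begin{equation}\label{NP}
\EE\im(\zeta\bar Z_m)\le\EE\max_{\xi^3=1}\im(\xi\bar Z_m)\to\frac{\sqrt\pi}{2}\cdot\frac{3\sqrt3}{2\pi}=A .
\end{equation}
Here $\EE|Z|=\sqrt\pi/2$, and for the maximizing $\xi$ the argument of $\xi\bar Z$ is uniform on $[\pi/6,5\pi/6]$, independently of $|Z|$. The left side of (\ref{NP}) equals $A[\chi\cos\theta+\sqrt{12}(\nu-\chi/2)\sin\theta]+o(1)$. As $\theta$ is arbitrary,
\begin{equation}\label{ellipse}
\chi^2+12(\nu-\chi/2)^2\le1+o(1).
\end{equation}
The affine weights of (\ref{mu}) attain equality in (\ref{NP}) asymptotically, with $\cos\theta=\sqrt\eta$ and $\sin\theta\le0$. For them $\chi\to\sqrt\eta$ and $\nu\to\sqrt\eta\,\mu(\eta)$, so (\ref{ellipse}) is sharp.

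Since $K=\epsilon m^{3/2}\to0$, the right side of (\ref{charS}) has modulus at most $(1+o(1))\epsilon\sqrt m$ on the disc $|\lambda|\le2\epsilon\sqrt m$. Rouch\'e's theorem gives one root in this disc. Expanding the exponential, the root is
\[
\lambda=\epsilon(G-1)(1-\epsilon G_1)+O(\epsilon\sqrt m\,K^2).
\]
Because $\sqrt m\,K^2=o(\epsilon m^2)$, its real part satisfies
\begin{equation}
\frac{\re\lambda}{\epsilon}=-(1+d)(1-\epsilon\re G_1)+\epsilon m^2\big(A^2\chi\nu+o(1)\big).
\end{equation}
Here $\epsilon G_1\to0$. If $\re\lambda\le0$, it follows that $\epsilon m^2(2\chi\nu-o(1))\le2(1+d)/A^2$. Inserting the least $\nu$ allowed by (\ref{ellipse}), and $2/A^2=32\pi/27$, gives (\ref{univ}). The expression $\chi^2-\chi\sqrt{(1-\chi^2)/3}$ is positive for $\frac12<\chi\le1$, which gives the last assertion.

\subsection{A stable fixed point inside a cycle}

It remains to prove Theorem \ref{hidden}. We make no attempt to optimize the constants. Let $n=100$, and take weights proportional to
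\begin{equation}
n_k=\begin{cases}1+n^2+n^3,&1\le k\le\ell,\\1-n^3,&\ell<k\le2\ell,\\1,&2\ell<k\le m,\end{cases}
\qquad \ell:=\Big\lceil\Big(\frac{\sqrt m}{2An^3\epsilon}\Big)^{1/2}\Big\rceil .
\end{equation}
The hypotheses give $m^{3/4}\ll\ell\ll m$. Hence $\eta(w)\to1$ and $\bar\tau\sim m/2$, and Theorem \ref{amp} provides the periodic solution.

The coefficients $g_k$ have a common value $g$ on the last block. The first two blocks contribute $o(\sqrt m)$ in mean square norm to $\sum_kn_k\xi_k$, so the normal limit used in (\ref{NP}) gives $g\sim iAm^{-1/2}$. We claim that
\begin{equation}\label{gk}
g_k=n_kg+O(1/m),\qquad k\le2\ell .
\end{equation}
Let $\Psi(v)$ be the mean choice when memories $k$ and $m$ together contribute the integer vector $v$ to $\sum_jn_je_{a_j}$. The other memories include two independent multinomial vectors, each with at least $m/3$ trials. A shift by $e_i-e_j$ changes the law of either by $O(m^{-1/2})$ in total variation, as one sees by conditioning on the third count and using unimodality of the binomial law. Second differences of $\Psi$ in these directions are therefore $O(1/m)$. So $\Psi$ is affine up to $O(1/m)$ on the bounded set of values $v=n_ke_{a_k}+e_{a_m}$. Correlating with $\bar\xi_k$ and with $\bar\xi_m$ gives (\ref{gk}).

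Suppose (\ref{charS}) has a root with $\re\lambda\ge0$, and put
\[
r=\frac1{1+\lambda},\qquad s=n\ell\lambda,\qquad\psi=\frac1\ell\sum_{k=1}^\ell r^k .
\]
Then $|r|\le1$, $|\psi|\le1$ and $|\psi-1|\le|s|/n$. Also $1-r^\ell=s\psi/n$, and summing the geometric series gives
\[
\lambda\sum_kn_kr^k=1-r^m+n^2(1-r^\ell)+n^3(1-r^\ell)^2 .
\]
We multiply (\ref{charS}) by $\lambda/(\epsilon g)$ and use (\ref{gk}) and the choice of $\ell$. This yields
\begin{equation}\label{Q}
r^m=1+nQ+O(\sqrt m\,|s|/\ell),\qquad Q:=s\psi+s^2\big(\psi^2+2i+o(1)\big),
\end{equation}
where the $o(1)$ does not depend on $s$.

For large $m$ we have $|Q|\ge|s|/3$. When $|s|\ge2$ this follows from $|Q|\ge(1-o(1))|s|^2-|s|$. When $|s|\le2$, the ratio $Q/s$ is within $10/n+o(1)$ of $1+(1+2i)s$, whose modulus is at least $1/\sqrt5$ in the right half plane. In addition $\re Q\ge\re s-4|s|^2\ge-4|s|^2$. Consequently
\[
|1+nQ|^2\ge1+(n^2/9-8n)|s|^2\ge\big(1+\min(|s|,|s|^2)\big)^2 .
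\]
Since $|r^m|\le1$ and $\sqrt m/\ell\to0$, equation (\ref{Q}) forces $|s|\le C\sqrt m/\ell$, that is, $|\lambda|\le C\epsilon$. But then $r^k=1+o(1)$ for all $k\le m$, so the right side of (\ref{charS}) has modulus asymptotic to $A\epsilon\sqrt m$, while the left side is $O(\epsilon)$. There is thus no such root, which proves Theorem \ref{hidden}.

\section{Conclusion}

We have asked how much stability rock-scissors-paper players can gain by reweighting a finite memory. Cycles are fed at each switch of best response, in proportion to the lag of the agents' estimates, and removing the lag multiplies the variance by four. Agents who accept any smaller fixed factor can raise their critical update rate only by a constant multiple. Those who accept a larger one can converge globally at rates of order $m^{-3/2}$, and no fixed loss of efficiency improves that exponent. The extra noise which counted against regression in \cite{Bur15} is therefore, for weighted counts, a necessary price of settling at rates $m^{-2}\ll\epsilon\ll m^{-1}$.

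Some questions remain. We have not determined the critical rate at efficiency exactly $1/4$, nor shown that the periodic solution is unique. The bound of order $m^{-3/2}$ concerns weights which work at every slower rate, and we do not know whether weights of low fixed efficiency, tuned to a single much faster rate, can give global convergence. For nonlinear rules our bound concerns only the symmetric game and rates well below $m^{-3/2}$. All the results are for an infinite population, and the effect of fluctuations on the two coexisting states of Theorem \ref{hidden} would be a natural next study.

\end{document}
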